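\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,amsfonts}
\usepackage{titlesec}
\titleformat{\subsubsection}[runin]{\normalfont\bfseries}{\thesubsubsection.}{3pt}{}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\aco}{\operatorname{aco}}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Randomly Damped Newton Methods Converge Linearly on Convex Analytic Functions Regardless of Their Growth Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear rates proven under quadratic growth usually become sublinear under flatter H\"older growth. Newton's method with a linesearch fares worse, since near singular Hessians it can stall at a nonoptimal point. We show that for analytic objectives, randomizing the stepsize removes both problems. On every real analytic convex function that attains its minimum, and from every starting point with positive definite Hessian, Newton's method with Armijo backtracking from a random trial stepsize converges R-linearly almost surely. No regularization is used and the Hessian at the minimizer may be singular. For convex polynomials of degree $d$ in $n$ variables with a unique minimizer, a random start and a heavy-tailed damping rule give accuracy $\epsilon$ in $(nd)^{O(d)}\log(1/\epsilon)$ expected iterations, plus a term logarithmic in the scale of the initialization. Two examples show the role of these assumptions. The randomized method can fail on a $C^\infty$ convex function with quadratic growth, and deterministic backtracking can be exponentially slower on bivariate polynomials of degree six.
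\end{abstract}

\section{Introduction}
Newton's method with a linesearch is the basic second-order algorithm for convex minimization. Its global theory asks that the Hessian be uniformly positive definite, or that it vary slowly relative to itself, as in self-concordance~\cite{NN} and Hessian stability~\cite{KSJ}. These conditions already fail for $f(x)=x^4$. Where the Hessian is nearly singular, the Newton direction can be enormous. The linesearch then returns a tiny stepsize and progress in all other directions stops. This can go on forever: Mascarenhas~\cite{Mascarenhas} and Jarre and Toint~\cite{JT} gave examples, strictly convex in the latter work, where the iterates converge to a nonstationary point.

The usual way to handle degenerate convex problems is a H\"older growth bound (see~\eqref{eq:growth}). By {\L}ojasiewicz's inequality~\cite{Loj}, every analytic objective has one on bounded sets, with some exponent $p$. Grimmer's rate lifting theorems~\cite{Grimmer} explain how the guarantees of first-order methods depend on $p$. A linear rate at $p=2$ implies a sublinear rate at every larger $p$, and also a rate with no growth bound at all. The reason is that a growth bound can be planted in a function without changing anything the method sees before it nearly reaches optimality.

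Read in the other direction, this argument says that a growth bound cannot rescue a method that stalls on general convex problems. So for Newton's method, the usual route from analyticity to growth to a rate gives nothing. Analyticity itself, however, cannot be planted by a local modification. This paper asks whether it yields a rate directly, and how that rate depends on $p$. Table~\ref{tab:rates} gives the answer.

\begin{table}
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|c|c|c}
 & General & $p>3$ & Quad.~Growth\\ \hline
Gradient Descent~\cite{Grimmer} & $O(\epsilon^{-1})$ & $O(\epsilon^{-1+2/p})$ & $O(\log\frac1\epsilon)$\\
Restarted Acceleration~\cite{RdA} & $O(\epsilon^{-1/2})$ & $O(\epsilon^{-1/2+1/p})$ & $O(\log\frac1\epsilon)$\\
Cubic Regularization~\cite{NP,DMN} & $O(\epsilon^{-1/2})$ & $O(\epsilon^{-1/2+3/(2p)})$ & $O(\log\log\frac1\epsilon)$\\
Randomly Damped Newton, $f\in C^\infty$ & Can Fail$^\star$ & Can Fail$^\star$ & Can Fail$^\star$\\
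Randomly Damped Newton, $f$ analytic & $O(\log\frac1\epsilon)^\star$ & $O(\log\frac1\epsilon)^\star$ & $O(\log\frac1\epsilon)^\star$
\end{tabular}
\caption{Iterations needed to reach objective gap $\epsilon\to0$ on a fixed convex function with a minimizer. Results of this paper are marked $^\star$. The first two rows assume a Lipschitz gradient and the third a Lipschitz Hessian and bounded sublevel sets. The last row holds almost surely from any start with positive definite Hessian, with constants depending on $f$, and hence on the dimension.}\label{tab:rates}
\end{table}

\paragraph{Our Contribution.}
We prove that Newton's method with a standard linesearch and a randomized stepsize converges R-linearly, almost surely, on every convex analytic function with a minimizer, from any start with positive definite Hessian (Theorem~\ref{thm:analytic}). It suffices to begin Armijo backtracking at a uniformly random point of $[1/2,1]$ instead of at $1$. For convex polynomials with a unique minimizer, a random start and a different damping law give an expected iteration count that is polynomial in the dimension for each fixed degree and linear in $\log(1/\epsilon)$ (Theorem~\ref{thm:poly}). No growth constant or condition number multiplies the logarithm. The first theorem is false for $C^\infty$ functions, even with quadratic growth (Theorem~\ref{thm:smooth}), and the second is false without the random damping (Theorem~\ref{thm:det}).

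The proof attaches to $f$ a finite list of analytic functions, built from Wronskians along the Newton flow. Convexity implies that whenever the linesearch returns a very short step, one of these functions has a very large logarithmic derivative along that step. At a random point of the step, that function has then typically grown by a large factor, while the others typically lose only a bounded factor. All of them are bounded above, so a constant fraction of the steps must be long.

The classical theory of Newton's method at singular solutions~\cite{Reddien,DK,Griewank} gives local linear convergence from suitable starlike regions, under regularity conditions on higher derivatives. Without such conditions the undamped iteration can be chaotic~\cite{GO}. A global linear rate is known for the special objectives $\|Ax-b\|^q$ with $Ax=b$ consistent~\cite{JRHM}. Other methods converge linearly, or nearly so, when growth and smoothness match in a suitable sense. These include regularized Newton methods~\cite{DMN,Quartic} and adaptive first-order methods~\cite{DDJ,KVDG}. Cutting-plane methods converge linearly on all convex problems and solve convex polynomial programs in polynomial time~\cite{SSW}, so our results concern Newton's method and not the complexity of the problem class. We are not aware of an earlier theorem giving even global convergence of unregularized Newton directions with a linesearch on all convex polynomials. The closest use of randomness is due to Sumi~\cite{Sumi}, who showed by different methods that random complex relaxation makes Newton's method find a root of a univariate complex polynomial almost surely.

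\paragraph{Outline.} Section~\ref{sec:main} describes the methods considered and states the upper and lower bounds. Section~\ref{sec:proofs} proves the upper bounds. The appendices check our assumptions for common linesearches and construct the two examples.

\section{Linear Convergence Theorems}\label{sec:main}
We consider the problem
\begin{equation}
\min_{x\in\RR^n}f(x)
\end{equation}
for a convex function $f\colon\RR^n\to\RR$ attaining its minimum $f_*$ on a set $X_*$. It has $(\alpha,p)$-H\"older growth on a set $S$ if
\begin{equation}\label{eq:growth}
f(x)\ge f_*+\alpha\,\mathrm{dist}(x,X_*)^p\quad\text{for all }x\in S\ ,
\end{equation}
and quadratic growth is the case $p=2$. Wherever $\nabla^2f(x)\succ0$, the Newton direction and Newton decrement are given by
\[
v(x)=-\nabla^2f(x)^{-1}\nabla f(x)\ ,\qquad \lambda(x)^2=-\langle\nabla f(x),v(x)\rangle\ .
\]
We write the linearization error at $x$ as
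\[
F_x(z)=f(x+z)-f(x)-\langle\nabla f(x),z\rangle\ .
\]
\emph{Backtracking from $t_0$} returns the first $t$ among $t_0,t_0/2,t_0/4,\dots$ satisfying the Armijo condition
\begin{equation}\label{eq:armijo}
f(x+tv(x))\le f(x)-\tfrac14t\lambda(x)^2\ .
\end{equation}

Suppose $f$ is analytic. If $X_*$ contains a segment, then $f$ is constant on the line through it, and by convexity on every parallel line. Hence $X_*$ is an affine subspace and $f$ is invariant along it. In particular, if $\nabla^2f\succ0$ at one point, then $f$ has a unique minimizer $x_*$ and compact sublevel sets. Conversely, if the minimizer is unique, the range of $\nabla f$ contains a neighborhood of zero. Sard's theorem then gives $\det\nabla^2f\not\equiv0$, so $\nabla^2f\succ0$ almost everywhere. If $X_*$ is not a point, our results apply on its orthogonal complement, which amounts to using the pseudoinverse in $v$.

\subsection{Formalization of Randomly Damped Newton Methods}
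Let $\cF_k$ denote the history of the method up to the choice of $T_k$ below, and let $\Delta_k=f(x_k)-f_*$. A method stops if it reaches $x_*$. We make three assumptions, with constants $c\in(0,1)$ and $\Lambda\ge1$.
\begin{itemize}
\item[(A1)] The iterates are $x_{k+1}=x_k+\xi_kT_kv(x_k)$, for a stepsize $T_k>0$ and a damping factor $\xi_k\in(0,1]$.
\item[(A2)] The stepsize gives sufficient decrease and is not needlessly short:
\[
f(x_k+T_kv(x_k))\le f(x_k)-cT_k\lambda(x_k)^2\ ,
\]
and either $T_k\ge c$ or $F_{x_k}(T_kv(x_k)/c)\ge cT_k\lambda(x_k)^2$.
\item[(A3)] Given $\cF_k$, the factor $\xi_k$ has a density bounded by an $\cF_k$-measurable $\Lambda_k$, where almost surely $\prod_{k<N}\Lambda_k=O(\Lambda^N/\Delta_N)$ as $N\to\infty$.
\end{itemize}

\paragraph{On the Generality of (A1)--(A3).}
For analytic $f$, assumption (A2) holds for Armijo, Wolfe and exact linesearches (Appendix~\ref{app:linesearch}). Assumption (A3) holds whenever the densities are uniformly bounded, for example if $\xi_k$ is uniform on $[0.99,1]$. Its more general form lets the randomness fade when convergence is fast. None of the assumptions refers to a growth bound.

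\begin{theorem}\label{thm:analytic}
Consider any real analytic convex $f\colon\RR^n\to\RR$ attaining its minimum, any $x_0$ with $\nabla^2f(x_0)\succ0$, and any method satisfying (A1)--(A3). There is a constant $q<1$, depending only on $f$, $f(x_0)$, $c$ and $\Lambda$, such that almost surely every $\nabla^2f(x_k)$ is positive definite and
\[
\limsup_{k\to\infty}\,(f(x_k)-f_*)^{1/k}\le q\ ,\qquad \limsup_{k\to\infty}\|x_k-x_*\|^{1/k}\le q\ .
\]
\end{theorem}

The following special cases are verified in Appendix~\ref{app:linesearch}. The second shows that superlinear convergence at nondegenerate minimizers need not be given up.

\begin{corollary}\label{cor:backtrack}
For $f$ and $x_0$ as above, the conclusion of Theorem~\ref{thm:analytic} holds for Newton's method with backtracking from a trial stepsize drawn at each iteration uniformly from
\begin{itemize}
\item[(i)] the interval $[1/2,1]$, or
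\item[(ii)] the interval $[1-\theta_k,1]$, where $\theta_0=1/2$ and $\theta_k=\frac12\min_{j\le k}\lambda(x_j)^2/\min_{j<k}\lambda(x_j)^2$.
\end{itemize}
In case (ii), convergence is almost surely Q-superlinear if $\nabla^2f(x_*)\succ0$.
\end{corollary}

\subsection{Improved Bounds for Polynomials via Heavy-Tailed Damping}
The constant $q$ above comes from compactness arguments and is not explicit. For polynomials of degree at most $d\ge2$, a suitable damping law gives an explicit rate. Let $Y_0,Y_1,\dots$ be independent standard Cauchy variables and set
\begin{equation}\label{eq:damping}
\xi_k=\frac{Y_k^2}{\omega^2+Y_k^2}\ ,\qquad \omega=(nd)^6\ .
\end{equation}
We draw $x_0$ uniformly from a cube $\bar x+[-r,r]^n$. Let $\Delta$ be the maximum of $f-f_*$ on this cube, and let $R$ be such that $\{f\le f_*+\Delta\}\subseteq\bar x+[-R,R]^n$. The method uses neither $\Delta$ nor $R$.

\begin{theorem}\label{thm:poly}
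Consider any convex polynomial $f\colon\RR^n\to\RR$ of degree at most $d$ with a unique minimizer. Run (A1) from the random start above, with $T_k$ given by backtracking from $1$ and $\xi_k$ given by~\eqref{eq:damping}. For any $0<\epsilon<\Delta$, the expected number of iterations until $f(x_k)-f_*\le\epsilon$ is at most
\[
(nd)^{Cd}\Big(1+\log\frac\Delta\epsilon\Big)+(nd)^C\Big(1+\log\frac Rr\Big)\ ,
\]
where $C$ is an absolute constant.
\end{theorem}

\subsection{Lower Bounds Without Analyticity or Randomness}
Linear convergence is the most that Theorem~\ref{thm:analytic} can claim. On $f(x)=x^4$, any stepsize at most $1$ gives $|x_{k+1}|\ge\frac23|x_k|$. The next result shows that smoothness and growth cannot replace analyticity.

\begin{theorem}\label{thm:smooth}
There is a strictly convex $f\in C^\infty(\RR^2)$ with positive definite Hessian at its minimizer, and hence quadratic growth on bounded sets, with the following property. From each point of a nonempty open set, the method of Corollary~\ref{cor:backtrack}(i) converges to a nonoptimal point with probability at least $1/2$.
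\end{theorem}

The damping cannot be dropped from Theorem~\ref{thm:poly}, even though the start is random.

\begin{theorem}\label{thm:det}
For each integer $i\ge1$, there are a strongly convex polynomial of degree six on $\RR^2$ and a cube, with $\Delta\le3$ and $\log(R/r)=O(i)$, with the following property. From every point of the cube, Newton's method with backtracking from $1$ and no further damping has $f(x_k)-f_*\ge1/2$ for all $k\le64^i/3$.
\end{theorem}

On these instances the method of Theorem~\ref{thm:poly} needs $O(i+\log(1/\epsilon))$ iterations in expectation. Theorems~\ref{thm:smooth} and~\ref{thm:det} are proven in Appendices~\ref{app:smooth} and~\ref{app:det}. We do not know whether the asymptotic statement of Theorem~\ref{thm:analytic} holds for deterministic backtracking, or whether the dependence on $d$ in Theorem~\ref{thm:poly} can be made polynomial.

\section{Proofs of the Convergence Theorems~\ref{thm:analytic} and~\ref{thm:poly}}\label{sec:proofs}
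Both proofs use the Newton flow (see, e.g.,~\cite{Smale}) and Wronskians along it, so we begin with these. Throughout, $f$ is analytic and convex with a unique minimizer, and $S$ is a compact sublevel set containing $x_0$. By (A2) and convexity, $S$ contains every segment $[x_k,x_k+T_kv(x_k)]$. We write $\aco Z$ for the convex hull of $Z\cup-Z$.

Let $\delta=\det\nabla^2f$. On $\{\delta\ne0\}$, define the derivation $\partial Q=\langle\nabla Q,v\rangle$, acting componentwise on vectors. The Newton flow $x'(t)=v(x(t))$, $x(0)=x$, has $x^{(j)}(0)=\partial^{j-1}v(x)$ and $\nabla f(x(t))=e^{-t}\nabla f(x)$. Therefore, for small $t$,
\begin{equation}\label{eq:flow}
\frac{d}{dt}F_x(x(t)-x)=\langle\nabla f(x(t))-\nabla f(x),v(x(t))\rangle=(e^t-1)\,\lambda(x(t))^2\ .
\end{equation}
The Wronskian of scalar functions $u_1,\dots,u_i$ is $W(u_1,\dots,u_i)=\det(\partial^{j-1}u_l)_{j,l\le i}$. Let $v_1,\dots,v_n$ be the coordinates of $v$, and write $W_i=W(v_1,\dots,v_i)$ and $W_0=1$.

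Fix an integer $K\ge n$, to be specified in~\eqref{eq:K}. We call a point $x\ne x_*$ with $\delta(x)\neq0$ \emph{$\rho$-regular} if, after reordering coordinates, there is $s\in\{1,\dots,n\}$ such that $W_1(x),\dots,W_s(x)\ne0$ and, for all $0\le j\le K$,
\begin{align}
|\partial^jQ(x)|&\le\rho^{-j}|Q(x)| &&\text{for }Q\in\{\lambda^2,W_1,\dots,W_s\}\ ,\label{eq:reg1}\\
\partial^jW(v_1,\dots,v_s,v_l)(x)&=0 &&\text{for }l>s\ .\label{eq:reg2}
\end{align}
A $\rho$-regular point is also $\rho'$-regular for every $\rho'<\rho$.

Next we clear denominators. The field $u=\delta v=-\mathrm{adj}(\nabla^2f)\nabla f$ is analytic on $\RR^n$, and for analytic $P$,
\begin{equation}\label{eq:denominator}
\partial(P/\delta^e)=\big(\delta\langle\nabla P,u\rangle-eP\langle\nabla\delta,u\rangle\big)/\delta^{e+2}\ .
\end{equation}
So $\lambda^2$ has denominator $\delta$, and a Wronskian of $i$ coordinates of $v$ has denominator $\delta^{i^2}$. Put $E=n^2+2K$. For any set $\cQ$ consisting of $\lambda^2$ and some of these Wronskians,
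\[
\cP(\cQ)=\{\delta\}\cup\{\delta^E\partial^jQ\mid Q\in\cQ,\ 0\le j<K\}
\]
is a finite family of functions analytic on all of $\RR^n$. If $P=\delta^E\partial^jQ$, then $\partial^{j+1}Q=\delta^{-E}(\partial P-EP\,\partial\delta/\delta)$. Hence, at any point with $\delta\ne0$ and for any $T,b>0$,
\begin{equation}\label{eq:transfer}
T|\partial P|\le b|P|\ \ \forall P\in\cP(\cQ)\quad\implies\quad|\partial^jQ|\le\Big(\frac{(E+1)b}{T}\Big)^j|Q|\ \ \forall Q\in\cQ,\ j\le K\ .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:analytic}}
We need three lemmas. The first says that linearization errors grow like polynomials.

\begin{lemma}\label{lem:doubling}
There are an integer $d\ge2$ and constants $C_0,\kappa\ge1$ and $r_0,\mu>0$ such that, for all $x\in S$:
\begin{itemize}
\item[(i)] $F_x$ is holomorphic near $\{z\in\CC^n\mid\|z\|\le r_0\}$. For finitely many $z_i\in\RR^n$ and $\zeta_i\in\CC$, and any $a\ge1$ with $\sum|\zeta_i|\le a$ and $a\max\|z_i\|\le r_0$,
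\[
\Big|F_x\Big(\sum_i\zeta_iz_i\Big)\Big|\le C_0a^d\max_iF_x(z_i)\ .
\]
\item[(ii)] If $\delta(x)\ne0$, then $\lambda(x)^2\ge(f(x)-f_*)/\kappa$.
\item[(iii)] $F_x(z)\ge\mu\|z\|^d$ for real $z$ with $\|z\|\le r_0$.
\end{itemize}
If $f$ is a polynomial of degree at most $d$, then (i) and (ii) also hold with that $d$, with $r_0=\infty$, and with $C_0,\kappa\le C^d$ for an absolute constant $C$.
\end{lemma}

Given $d$ and $C_0$, let $K$ be the least integer with
\begin{equation}\label{eq:K}
K\ge n\quad\text{and}\quad2^K\ge2C_0(32nK^2)^{nd}\ .
\end{equation}
The second lemma is the core of the argument. It says that a point that is regular at the scale of its own stepsize has a long step.

\begin{lemma}\label{lem:long}
For every $a\ge1$ there is $\tau(a)>0$ such that, if (A2) holds and $x_k\in S$ is $(T_k/a)$-regular, then $T_k\ge\tau(a)$. In the polynomial case of Lemma~\ref{lem:doubling}, one can take $\tau(a)=c\,C_0^{-1}(16K^2a/c)^{-d}$.
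\end{lemma}

The third says that an analytic function is rarely small on a segment.

\begin{lemma}\label{lem:small}
For every analytic $P\colon\RR^n\to\RR$ there are $C_P,m\ge1$ with the following property. Let $x,y\in S$ and $p(t)=P(x+t(y-x))$. Then for all $\theta\in(0,1]$, the set of $t\in[0,1]$ with $|p(t)|<\theta(|p(0)|+|p'(0)|)$ has measure at most $C_P\theta^{1/m}$.
\end{lemma}

We first derive the theorem from these lemmas. Assume $x_0\ne x_*$ and take $S=\{f\le f(x_0)\}$. Convexity, (A2) and Lemma~\ref{lem:doubling}(ii) give
\begin{equation}\label{eq:progress}
\Delta_{k+1}\le\Delta_k-c\,\xi_kT_k\lambda(x_k)^2\le(1-c\,\xi_kT_k/\kappa)\Delta_k\ .
\end{equation}
Let $\cQ$ consist of $\lambda^2$ and the Wronskians of all nonempty subsets of $\{v_1,\dots,v_n\}$. Let $\cP=\cP(\cQ)$, and choose $m$ to work in Lemma~\ref{lem:small} for every $P\in\cP$.

An analytic function that is not identically zero on a segment has finitely many zeros there. So, almost surely, $P(x_{k+1})\ne0$ whenever $P(x_k)\ne0$ or $\partial P(x_k)\ne0$. Taking $P=\delta$ and $P=\delta^E\lambda^2$ shows that all iterates are well defined and differ from $x_*$. Call iteration $k$ \emph{exceptional} if $P(x_k)=0\ne\partial P(x_k)$ for some $P\in\cP$. Almost surely there are at most $|\cP|$ exceptional iterations.

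Let $\cP_k=\{P\in\cP\mid P(x_k)\ne0\}$. For $P\in\cP_k$, define a gain and a loss by
\[
g_{k,P}=\log\Big(1+T_k\Big|\frac{\partial P(x_k)}{P(x_k)}\Big|\Big)\ge0\ ,\qquad
\ell_{k,P}=\log\frac{|P(x_k)|+T_k|\partial P(x_k)|}{|P(x_{k+1})|}\ .
\]
Then $g_{k,P}-\ell_{k,P}=\log|P(x_{k+1})/P(x_k)|$. These differences telescope and $P$ is bounded on $S$, so almost surely
\begin{equation}\label{eq:telescope}
\sup_N\ \sum_{k<N}\sum_{P\in\cP_k}(g_{k,P}-\ell_{k,P})<\infty\ .
\end{equation}
By Lemma~\ref{lem:small} and (A3), for $y\ge0$,
\[
\Pr(\ell_{k,P}>y\mid\cF_k)\le C_P\Lambda_ke^{-y/m}\ ,\qquad\Pr(\log(1/\xi_k)>y\mid\cF_k)\le\Lambda_ke^{-y}\ .
\]
Since $\Lambda_k\ge1$, it follows that the variables
\[
Z_k=\big(\log(1/\xi_k)-\log\Lambda_k\big)_++\sum_{P\in\cP_k}\big(\ell_{k,P}-m\log\Lambda_k\big)_+
\]
have conditional first and second moments bounded by a constant $C_1$. The strong law for martingale differences gives $\limsup_N\frac1N\sum_{k<N}Z_k\le C_1$ almost surely. Put $G_k=\log(1/\xi_k)+\sum_{P\in\cP_k}g_{k,P}\ge0$. By~\eqref{eq:telescope} and the bound on $\prod\Lambda_k$ in (A3), there is a nonrandom $C_2>0$ such that, almost surely, for all large $N$,
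\[
\sum_{k<N}G_k\le C_2\big(N+\log(\Delta_0/\Delta_N)\big)\ .
\]

Consider such an $N$. If $\Delta_N\le e^{-N}\Delta_0$, there is nothing to prove. Otherwise at most $N/2$ of the iterations $k<N$ have $G_k>4C_2$. So for large $N$, at least $N/3$ of them are not exceptional and have $G_k\le4C_2$. Let $b=e^{4C_2}$ and $a=(E+1)b$. At each such iteration, $\xi_k\ge1/b$ and $T_k|\partial P(x_k)|\le b|P(x_k)|$ for every $P\in\cP$, including those vanishing at $x_k$.

This makes $x_k$ a $(T_k/a)$-regular point. Indeed, order the coordinates so that $W_1(x_k),\dots,W_s(x_k)$ are nonzero with $s$ as large as possible. We have $s\ge1$ because $v(x_k)\ne0$. Then~\eqref{eq:transfer} gives~\eqref{eq:reg1}. It also gives~\eqref{eq:reg2}, because the Wronskians appearing there vanish at $x_k$. By Lemma~\ref{lem:long} and~\eqref{eq:progress},
\[
\Delta_N\le\Delta_0\exp\Big(-\frac{c\,\tau(a)}{3b\kappa}\,N\Big)\ .
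\]
Hence the objective gaps converge R-linearly. So do the iterates, by Lemma~\ref{lem:doubling}(iii) at $x=x_*$. \qed

\subsubsection{Proof of Lemma~\ref{lem:doubling}}
We start with a fact about polynomials. Let $G$ have degree at most $d$ and satisfy $|G|\le M$ on the convex hull of $0$ and the points $z_i$. We claim that for $\sum|\zeta_i|\le a$ with $a\ge1$,
\begin{equation}\label{eq:cheb}
\Big|G\Big(\sum_i\zeta_iz_i\Big)\Big|\le C^da^dM\ .
\end{equation}
Split each $\zeta_i$ into the positive and negative parts of its real and imaginary parts. This writes $\sum\zeta_iz_i=y_1-y_2+\mathrm iy_3-\mathrm iy_4$, where each $y_l$ is a nonnegative combination of the $z_i$ of total weight at most $a$. The polynomial $(t_1,\dots,t_4)\mapsto G(\sum t_ly_l/(4a))$ is bounded by $M$ on $[0,1]^4$. A univariate polynomial of degree at most $d$ bounded by $1$ on $[0,1]$ has coefficients of size $2^{O(d)}$. Applying this in each variable shows that all coefficients of our polynomial are at most $2^{O(d)}M$. Evaluating at $4a(1,-1,\mathrm i,-\mathrm i)$ proves~\eqref{eq:cheb}.

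The function $F_x$ is convex and nonnegative with $F_x(0)=0$. So it lies between $0$ and $M=\max F_x(z_i)$ on the hull above. For polynomial $f$, taking $G=F_x$ proves (i).

Now let $f$ be analytic. It is not affine on any line, because its sublevel sets are compact. So for each $x\in S$ and unit vector $y$, some derivative $D^jf(x)[y]^j$ with $j\ge2$ is nonzero. By compactness, there is $d$ such that $\sum_{j=2}^d|D^jf(x)[y]^j|$ is bounded away from zero over all such $x$ and $y$. Let $G_x$ be the degree $d$ Taylor polynomial of $F_x$. Equivalence of norms gives $\mu>0$ with $\max_{t\in[0,1]}|G_x(tz)|\ge2\mu\|z\|^d$ for real $\|z\|\le1$.

The function $f$ is holomorphic on a complex neighborhood of $S$. So we can choose $r_0\le1$ such that $|F_x(z)-G_x(z)|\le\mu\|z\|^d$ for all $x\in S$ and complex $\|z\|\le r_0$. As $F_x$ is nondecreasing along real rays, (iii) follows. In the setting of (i), we thus have $M\ge\mu\max\|z_i\|^d$. Hence $|G_x|\le2M$ on the hull, and $|F_x-G_x|\le a^dM$ at $\sum\zeta_iz_i$. Applying~\eqref{eq:cheb} to $G_x$ proves (i).

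For (ii), let $x\ne x_*$ and $z=\theta(x_*-x)$ with $\theta=\min\{1,r_0/\operatorname{diam}S\}$. Cauchy's estimate for $\zeta\mapsto F_x(\zeta z)$, part (i), and $f(x+z)\le f(x)$ give
\[
\tfrac12\langle z,\nabla^2f(x)z\rangle\le C_0F_x(z)\le-C_0\langle\nabla f(x),z\rangle\ .
\]
By Cauchy--Schwarz and convexity,
\[
\lambda(x)^2\ge\frac{\langle\nabla f(x),z\rangle^2}{\langle z,\nabla^2f(x)z\rangle}\ge\frac{-\langle\nabla f(x),z\rangle}{2C_0}\ge\frac{\theta}{2C_0}(f(x)-f_*)\ .
\]
So $\kappa=2C_0/\theta$ works, and $\theta=1$ in the polynomial case. \qed

\subsubsection{Proof of Lemma~\ref{lem:long}}
Write $x=x_k$, $T=T_k$ and $\lambda=\lambda(x)$. We will have $\tau(a)\le c$, so we may assume $T<c$. Take any $\rho\le T/a$. Then $\rho\le1$ and $x$ is $\rho$-regular. Consider the Taylor polynomial of the rescaled Newton flow, and the hull of an initial arc:
\[
\gamma(t)=\sum_{j=1}^K\frac{(\rho t)^j}{j!}\,\partial^{j-1}v(x)\ ,\qquad\Gamma=\aco\gamma([0,1/8])\ .
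\]
The plan is to show that $F_x$ is small on this arc, using~\eqref{eq:flow}, and then to pass to the tangent line. Markov's inequality, applied to every linear functional of $\gamma$, gives
\begin{equation}\label{eq:markov}
\rho^l\partial^{l-1}v(x)=\gamma^{(l)}(0)\in(16K^2)^l\,\Gamma\qquad(1\le l\le K)\ .
\end{equation}

\emph{Step 1: a moving frame.} Near $x$, define the operators $L_iy=W(v_1,\dots,v_i,y)/W_i$ for $0\le i\le s$, and put $q_{i,j}=\partial^jW_i/W_i$. We use the classical factorization of Frobenius (see~\cite{Polya}),
\[
L_i=(\partial-q_{i,1}+q_{i-1,1})L_{i-1}\ .
\]
To check it, note that both sides are monic of order $i$ in $\partial$. Both annihilate $v_1,\dots,v_i$, since $L_{i-1}v_i=W_i/W_{i-1}$. Their difference has order less than $i$, and so is zero because $W_i\ne0$. The vector fields $w_i=L_{i-1}v$ therefore satisfy $w_1=v$ and, for $1\le i\le s$,
\begin{equation}\label{eq:frame}
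\partial w_i=(q_{i,1}-q_{i-1,1})w_i+w_{i+1}\ ,\qquad\partial q_{i,j}=q_{i,j+1}-q_{i,j}q_{i,1}\ .
\end{equation}
By~\eqref{eq:reg1}, $|q_{i,j}(x)|\le\rho^{-j}$ for $j\le K$. By~\eqref{eq:reg2}, $\partial^jw_{s+1}(x)=0$ for $j\le K$. So terms containing $w_{s+1}$ can be discarded in the following computation at $x$.

Give $q_{i,j}$ weight $j$ (for $j\ge1$) and $w_i$ weight $i$. A \emph{term} is a signed product of some $q$'s and one $w_i$. A term of weight $j$ has at most $j$ factors, so by~\eqref{eq:frame} its derivative is a sum of at most $3j$ terms of weight $j+1$. Hence $\partial^{j-1}v$ is a sum of at most $3^{j-1}(j-1)!$ terms of weight $j$, and
\begin{equation}\label{eq:forward}
\frac{\rho^j}{j!}\,\partial^{j-1}v(x)\in3^{j-1}\aco\{\rho^iw_i(x)\mid i\le s\}\qquad(1\le j\le K)\ .
\end{equation}

In the other direction, give $\partial^{l-1}v$ weight $l$, and consider signed products of some $q$'s and one $\partial^{l-1}v$. In $w_{i+1}=(\partial-q_{i,1}+q_{i-1,1})w_i$, each such product of weight $i$ produces at most $2i+2$ products of weight $i+1$. So for $i\le s$, the field $w_i$ is a sum of at most $(2n)^n$ products of weight $i$. By~\eqref{eq:markov},
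\begin{equation}\label{eq:backward}
\rho^iw_i(x)\in A\Gamma\quad(i\le s)\ ,\qquad A=(32nK^2)^n\ .
\end{equation}
Since $\sum_{j\ge1}3^{j-1}4^{-j}=1$, the inclusions \eqref{eq:forward} and~\eqref{eq:backward} imply the following. For every complex $|t|\le1/4$, the point $\gamma(t)$ is a finite complex combination of points of $\gamma([0,1/8])$ whose coefficients have absolute values summing to at most $A$.

\emph{Step 2: the error on the arc.} Let $A'=\max\{A,16K^2a/c\}$, and suppose for now that
\begin{equation}\label{eq:local}
A'\max_{t\in[0,1/8]}\|\gamma(t)\|\le r_0\ .
\end{equation}
This is automatic in the polynomial case. Let $h(t)=F_x(\gamma(t))$ and $M=\max_{[0,1/8]}h$. By Step~1 and Lemma~\ref{lem:doubling}(i), $|h(t)|\le C_0A^dM$ for complex $|t|\le1/4$. Let $h_K$ be the degree $K$ Taylor polynomial of $h$. Cauchy's estimates and~\eqref{eq:K} give
\[
|h(t)-h_K(t)|\le2^{-K}C_0A^dM\le M/2\qquad\text{for }t\in[0,1/8]\ .
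\]
Now $h_K$ is also the Taylor polynomial of $F_x(x(\rho t)-x)$. By~\eqref{eq:flow}, the derivative of this function is $\rho(e^{\rho t}-1)\lambda(x(\rho t))^2$. By~\eqref{eq:reg1} and $\rho\le1$, its Taylor coefficients up to order $K$ are dominated by those of $\rho^2\lambda^2(e^t-1)e^t$. So $|h_K(t)|\le\frac12\rho^2\lambda^2(e^t-1)^2\le\frac12\rho^2\lambda^2$ on $[0,1/8]$. It follows that
\begin{equation}\label{eq:arc}
M\le\rho^2\lambda^2\ .
\end{equation}

\emph{Step 3: the stepsize.} Suppose~\eqref{eq:local} holds for $\rho=T/a$. By~\eqref{eq:markov}, $Tv(x)/c\in(16K^2a/c)\Gamma$. Then (A2), Lemma~\ref{lem:doubling}(i) and~\eqref{eq:arc} give
\[
cT\lambda^2\le F_x(Tv(x)/c)\le C_0(16K^2a/c)^d\,T^2\lambda^2\ .
\]
So $T\ge c\,C_0^{-1}(16K^2a/c)^{-d}$, which completes the polynomial case.

Otherwise, by continuity, \eqref{eq:local} holds with equality for some $\rho<T/a$. For this $\rho$, \eqref{eq:markov} gives $\|\rho v(x)\|\le r_0$. Then Lemma~\ref{lem:doubling}(iii) and~\eqref{eq:arc} give
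\[
\mu(r_0/A')^d\le M\le\rho^2\lambda^2\le\rho\,\|\nabla f(x)\|\,\|\rho v(x)\|\le T\,r_0\max_S\|\nabla f\|\ .
\]
This again bounds $T$ below by a positive constant independent of $x$. \qed

\subsubsection{Proof of Lemma~\ref{lem:small}}
Uniform estimates of this kind for analytic families are known, as is the use of ascending chains of ideals to obtain them (see~\cite{RY}). We include a short proof.

Let $\mathcal D=\langle z,\nabla_x\rangle$ act on analytic functions of $(x,z)$. The ring of analytic germs at any point is Noetherian. So near each point, $\mathcal D^mP=\sum_{j<m}a_j\mathcal D^jP$ for some $m$ and analytic $a_j$. Applying $\mathcal D$ gives such a relation for every larger $m$. By compactness of $S\times(S-S)$, there are $m\ge2$ and $C$ such that every $p$ in the lemma satisfies
\[
|p^{(m)}(t)|\le CJ(t)\quad\text{on }[0,1]\ ,\qquad J(t)=\sum_{j<m}|p^{(j)}(t)|\ .
\]
If $J(0)=0$, the set in question is empty. Otherwise scale so that $J(0)=1$. Since $|J'|\le(C+1)J$ almost everywhere, $e^{-C-1}\le J\le e^{C+1}$ on $[0,1]$. In particular $p',\dots,p^{(m)}$ are uniformly bounded. Hence $[0,1]$ splits into a bounded number of intervals, on each of which $|p^{(j)}|\ge c'$ for some $j<m$, with a uniform $c'>0$.

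If $j\ge1$, the subset of that interval where $|p|<\theta$ has measure at most $C_j(\theta/c')^{1/j}$, by the van der Corput sublevel set estimate~\cite{CCW}. If $j=0$, this subset is empty for $\theta\le c'$. Summing over the intervals and using $|p(0)|+|p'(0)|\le J(0)$ proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:poly}}
Under uniform damping, a polynomial of degree $D$ can lose a factor $e^{\Omega(D)}$ at each step. The argument above would then give a bound exponential in $n$. The law~\eqref{eq:damping} makes this loss small.

\begin{lemma}\label{lem:cauchy}
Let $\xi$ have the law~\eqref{eq:damping}. Every univariate polynomial $p$ with $p(0)\ne0$ satisfies
\[
\EE\log\Big|\frac{p(\xi)}{p(0)}\Big|\ge\log\Big(1+\frac1{\omega^2}\Big|\frac{p'(0)}{p(0)}\Big|\Big)-\frac{3\deg p}{\omega}\ .
\]
Moreover, $\EE\xi=1/(\omega+1)$.
\end{lemma}

Take $S=\{f\le f_*+\Delta\}$ and use the polynomial case of Lemma~\ref{lem:doubling}. Then~\eqref{eq:K} gives $K=O(nd\log(nd))$. Assumption (A2) holds with $c=1/4$ by Appendix~\ref{app:linesearch}. Order the coordinates so that $W_1,\dots,W_s$ are not identically zero, with $s$ as large as possible. Then~\eqref{eq:reg2} holds identically. Let $\cP$ consist of the members of $\cP(\{\lambda^2,W_1,\dots,W_s\})$ that are not identically zero.

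Each of $\lambda^2,v_1,\dots,v_n$ has the form $P/\delta^e$ with $\deg P\le2nde$. This form is preserved by sums, by products, by increasing $e$, and by~\eqref{eq:denominator}. So the members of $\cP$ are polynomials, of total degree
\[
D=\sum_{P\in\cP}\deg P\le\big((n+1)K+1\big)\,2ndE=O\big((nd)^6\big)\ .
\]
Thus $3D/\omega\le C_1$ for an absolute constant $C_1\ge1$. Almost surely no $P\in\cP$ vanishes at any iterate. Define
\[
\Phi_k=\sum_{P\in\cP}\log\frac{|P(x_k)|}{\max_S|P|}\le0\ ,\qquad G_k=\sum_{P\in\cP}\log\Big(1+\frac{T_k}{\omega^2}\Big|\frac{\partial P(x_k)}{P(x_k)}\Big|\Big)\ge0\ .
\]
Lemma~\ref{lem:cauchy} gives
\begin{equation}\label{eq:drift}
\EE[\Phi_{k+1}\mid\cF_k]\ge\Phi_k+G_k-C_1\ .
\end{equation}

We next bound $\EE\Phi_0$. For $U$ uniform on $[-1,1]$ and $z\in\CC$, we have $\EE\log|U-z|\ge\log(1+|z|)-3$. Indeed, the left side is always at least $-1$, and for $|z|\ge2$ it is at least $\log(|z|-1)$. Factoring a univariate polynomial $p$ then gives
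\[
\EE\log|p(U)|\ge\log|p(t)|-(3+\log(R/r))\deg p\qquad\text{for }|t|\le R/r\ .
\]
Start from a maximizer of $|P|$ on $S$ and replace its coordinates by those of $x_0$, one at a time. This yields
\[
\EE\Phi_0\ge-B\ ,\qquad B=nD\big(3+\log(R/r)\big)\ .
\]

Fix $N$, and let $\nu$ be the smaller of $N$ and the first $k$ with $\Delta_k\le\epsilon$. Summing~\eqref{eq:drift} up to this bounded stopping time gives $\EE\sum_{k<\nu}G_k\le B+C_1\EE\nu$. Call iteration $k$ \emph{good} if $G_k\le2C_1$, and let $\nu'$ be the number of good $k<\nu$. Then $2C_1\EE(\nu-\nu')\le B+C_1\EE\nu$, so
\begin{equation}\label{eq:count}
\EE\nu\le2\,\EE\nu'+B\ .
\end{equation}

At a good iteration, \eqref{eq:transfer} shows that $x_k$ is $(T_k/a)$-regular with $a=(E+1)\omega^2e^{2C_1}=(nd)^{O(1)}$. Lemma~\ref{lem:long} and~\eqref{eq:progress} give $\Delta_{k+1}\le e^{-\theta\xi_k}\Delta_k$, where $\theta=c\,\tau(a)/\kappa$ satisfies $(nd)^{-O(d)}\le\theta\le1$. All gaps before time $\nu$ exceed $\epsilon$, so
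\[
\theta\sum_{k<\nu,\ k\text{ good}}\xi_k\le1+\log(\Delta/\epsilon)\ .
\]
The event that $k<\nu$ and $k$ is good belongs to $\cF_k$. Hence the left side has expectation $\theta\,\EE\nu'/(\omega+1)$. Substituting in~\eqref{eq:count} and letting $N\to\infty$ proves the theorem. \qed

\subsubsection{Proof of Lemma~\ref{lem:cauchy}}
For a standard Cauchy variable $Y$ and $\operatorname{Im}w\ge0$, the Poisson formula gives $\EE\log|Y-w|=\log|w+\mathrm i|$. For complex $a\ne0$, choose $\sqrt a$ with nonnegative real part and put $w=\mathrm i/\sqrt a$. Then $1+aY^2=a(Y-w)(Y+w)$, so by the symmetry of $Y$,
\begin{equation}\label{eq:poisson}
\EE\log|1+aY^2|=2\log|1+\sqrt a|\ge\log(1+|a|)\ .
\end{equation}
This also holds for $a=0$. Let $\sigma=\omega^{-2}$. For $z\in\CC$ we have $1-z\xi=(1+\sigma(1-z)Y^2)/(1+\sigma Y^2)$. Hence
\[
\EE\log|1-z\xi|\ge\log(1+\sigma|1-z|)-\frac2\omega\ge\log(1+\sigma|z|)-\frac3\omega\ ,
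\]
where we used $1+\sigma|1-z|\ge(1-\sigma)(1+\sigma|z|)$ and $\omega\ge2$. Write $p(t)=p(0)\prod_j(1-z_jt)$ and sum over $j$. The first claim follows from
\[
\prod_j(1+\sigma|z_j|)\ge1+\sigma\Big|\sum_jz_j\Big|=1+\sigma\Big|\frac{p'(0)}{p(0)}\Big|\ .
\]
Differentiating the identity in~\eqref{eq:poisson} at $a=\sigma$ gives $\EE\xi=\sqrt\sigma/(1+\sqrt\sigma)=1/(\omega+1)$. \qed

\appendix
\section{Detailed Application to Common Linesearches}\label{app:linesearch}
We drop the index $k$ where possible. The function $t\mapsto F_x(tv)$ is convex and nondecreasing for $t\ge0$, and the stepsizes satisfying~\eqref{eq:armijo} form an interval starting at $0$.

\paragraph{Backtracking from $1$.} If $T<1$, then~\eqref{eq:armijo} fails at $2T$. This means $F_x(2Tv)>\frac32T\lambda^2$, so (A2) holds with $c=1/4$.

\paragraph{Wolfe and exact linesearches.} Suppose $f(x+Tv)\le f(x)-c_1T\lambda^2$ and $\langle\nabla f(x+Tv),v\rangle\ge-c_2\lambda^2$, with $c_1>0$ and $c_2<1$. Convexity gives $F_x(2Tv)\ge(1-c_2)T\lambda^2$. So (A2) holds with $c=\min\{c_1,1-c_2,1/2\}$.

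An exact linesearch has $c_2=0$. To find $c_1$, let $y=x+Tv$ and $z=x-y$. Then $F_y(z)=f(x)-f(y)$ and $T\lambda^2=\langle\nabla f(x),z\rangle\le F_y(2z)$. If $2\|z\|\le r_0$, Lemma~\ref{lem:doubling}(i) gives $T\lambda^2\le2^dC_0F_y(z)$. Otherwise $F_y(z)\ge\mu(r_0/2)^d$ by Lemma~\ref{lem:doubling}(iii), while $\langle\nabla f(x),z\rangle$ is bounded for $x,y\in S$. In both cases sufficient decrease holds with a constant depending only on $f$ and $S$.

\begin{proof}[Proof of Corollary~\ref{cor:backtrack}]
Let $T$ be the largest stepsize in $(0,1]$ satisfying~\eqref{eq:armijo}. Either $T=1$ or $F_x(Tv)=\frac34T\lambda^2$, so (A2) holds with $c=1/4$. Let the trial stepsize be uniform on $[1-\theta,1]$ with $\theta\le1/2$. The accepted stepsize is $t=\xi T$ with $\xi\in[1/2,1]$. Almost every value of $t$ can arise from only one trial stepsize $2^jt\le1$, so $t$ has density at most $1/(\theta t)$. Hence $\xi$ has density at most $2/\theta$.

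In case (i), (A3) holds with $\Lambda_k=4$. In case (ii), the product telescopes, and Lemma~\ref{lem:doubling}(ii) gives
\[
\prod_{k<N}\frac2{\theta_k}=\frac{4^N\lambda(x_0)^2}{\min_{j<N}\lambda(x_j)^2}\le\frac{4^N\kappa\lambda(x_0)^2}{\Delta_N}\ .
\]
So Theorem~\ref{thm:analytic} applies in both cases.

Now consider case (ii) with $\nabla^2f(x_*)\succ0$. For large $k$ we have $T_k=1$ and
\[
x_{k+1}-x_*=(1-\xi_k)(x_k-x_*)+O(\|x_k-x_*\|^2)\ .
\]
So $\beta_k=\lambda(x_{k+1})/\lambda(x_k)$ satisfies $\beta_k\le\theta_k+o(1)\le1/2+o(1)$. The decrements therefore eventually decrease to zero, and $\theta_k=\beta_{k-1}^2/2$ for large $k$. Thus $\beta=\limsup\beta_k$ satisfies $\beta\le\beta^2/2$ and $\beta\le1/2$. This forces $\beta=0$, so $\xi_k\to1$ and convergence is Q-superlinear.
\end{proof}

\section{Application to Smooth Objectives with Quadratic Growth}\label{app:smooth}
We prove Theorem~\ref{thm:smooth}. We first build a function on which the method stalls. Then, following the idea of~\cite{Grimmer}, we plant a growth bound away from the iterates.

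Let $b\ge0$ be a smooth function supported in $[0,1]$ with integral $1$. Let $\psi$ be even, with $\psi(0)=\psi'(0)=0$ and
\[
\psi''(x)=e^{-1/x^2}+\sum_{j\ge2}2^{-j}j^6\,b\big(j^6(x-1/j)\big)\qquad(x>0)\ .
\]
Every derivative of $\psi''$ tends to zero at $0$, so $\psi$ is $C^\infty$ and strictly convex. Let $\chi$ be smooth, zero on $(-\infty,0]$, with $\chi''>0$ on $(0,\infty)$. Define
\[
f(x,y)=\psi(x)+\frac{y^2}2+\chi\Big(\frac{1+x}4-y\Big)+\chi\Big(\frac{1-x}4-y\Big)\ .
\]
This function is strictly convex and even in $x$. Its minimizer $(0,y_*)$ satisfies $y_*=2\chi'(1/4-y_*)$, so $y_*<1/4$. The two $\chi$ terms make the Hessian positive definite there. They vanish when $|x|\le1$ and $y\ge1/2$.

Let $Z=\bigcup_{j\ge2}[1/j,1/j+j^{-6}]$ and $I_j=(1/(j+1),1/j)\setminus Z$. For large $j$ and $x\in I_j$,
\[
2^{-j}\le\psi'(x)=2^{-j}(1+o(1))\ ,\qquad\psi''(x)\le e^{-j^2}\ ,\qquad\psi(x)\le3\cdot2^{-j}j^{-2}\ ,
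\]
and $\psi'\ge\psi'(x)/3$ on $[x-1/(2j^2),x]$.

Consider an iterate with $x\in I_j$ and $y\in[3/4,2]$. A step of size $t$ decreases $x$ by $z=t\psi'(x)/\psi''(x)$ and multiplies $y$ by $1-t$. For $z\le20/j^2$ we have $t\le2^je^{-j^2}$, and~\eqref{eq:armijo} reads
\[
\psi(x)-\psi(x-z)+(t-t^2/2)y^2\ge\tfrac14\big(z\psi'(x)+ty^2\big)\ .
\]
For large $j$, the estimates above show that this holds at $z=1/(2j^2)$ and fails at $z=20/j^2$. By Appendix~\ref{app:linesearch}, the iteration therefore decreases $x$ by $\xi\ell$, where $\ell\in[1/(2j^2),20/j^2]$ is determined by the current point and $\xi\in[1/2,1]$ has density at most $4$. So $x$ stays positive and decreases by at least $1/(4j^2)$. It lands in $Z$ with probability at most
\[
8j^2\sum_{l>j}l^{-6}\le2j^{-3}\ .
\]

Start in $I_J\times(1,2)$ with $J$ large. Until $Z$ is hit, at most four iterates lie in each $I_j$. The stepsizes up to that time sum to at most $4\sum_{j\ge J}2^je^{-j^2}\le1/4$, so $y$ stays at least $3/4$. The probability of ever hitting $Z$ is then at most $8\sum_{j\ge J}j^{-3}\le1/2$. If $Z$ is never hit, the iterates converge to a point $(0,y_\infty)$ with $y_\infty\ge3/4>y_*$. \qed

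\section{Application to Deterministic Backtracking}\label{app:det}
We prove Theorem~\ref{thm:det}. Let $\eta=2^{-i}$, $T=\eta^6$, $r=\eta^{21}$ and $h=\frac8{15}\eta^{10}/(2-T)$. Define
\[
f(x,y)=\varphi(x)+\frac{y^2}2\ ,\qquad\varphi(x)=\frac{x^6}{30}-\frac{\eta^2x^4}6+\frac{(\eta^4+h)x^2}2\ .
\]
Then $\varphi''(x)=(x^2-\eta^2)^2+h$, so $f$ is strongly convex with $f_*=0$. Take the cube $(\eta,2)+[-r,r]^2$. It has $\Delta\le3$, and $R$ can be taken to be an absolute constant, so $\log(R/r)=O(i)$.

A Newton step of size $T$ maps $y$ to $(1-T)y$ and $x$ to $\Psi(x)=x-T\varphi'(x)/\varphi''(x)$. Since $\varphi'(\eta)=\frac8{15}\eta^5+h\eta$, the choice of $h$ gives $\Psi(\eta)=-\eta$. For $|x-\eta|\le r$,
\[
0<\varphi'(x)\le0.54\,\eta^5\ ,\qquad|\varphi'''(x)|\le9\eta^2r\ ,\qquad\varphi''(x)\ge\eta^{10}/4\ .
\]
Hence $|\varphi'\varphi'''|\le(\varphi'')^2$ there, and $\Psi'=1-T+T\varphi'\varphi'''/(\varphi'')^2\in[0,1]$. So $\Psi$ maps $[\eta-r,\eta+r]$ into its reflection $[-\eta-r,-\eta+r]$. Being odd, it also maps the reflection back.

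It remains to check that backtracking selects $T$ when $|x-\eta|\le r$ and $1\le y\le2+r$. The case $|x+\eta|\le r$ is symmetric. We have
\[
T\lambda^2=\varphi'(x)(x-\Psi(x))+Ty^2\le T(1.1+y^2)\ .
\]
The step of size $T$ decreases $f$ by at least $(T-T^2/2)y^2-2r\eta^5\ge0.98\,Ty^2$, so it satisfies~\eqref{eq:armijo}. The step of size $2T$ moves $x$ to within $3r$ of $-3\eta$. Since $\varphi(3\eta)-\varphi(\eta)\ge14.9\,\eta^6$, this increases $\varphi$ by at least $14T$, while $y^2/2$ decreases by at most $2Ty^2\le9T$. So~\eqref{eq:armijo} fails at $2T$, and by convexity at all larger stepsizes. As $T$ is a power of $1/2$, backtracking returns $T$.

By induction, $y_k=(1-T)^ky_0\ge(1-kT)(2-r)\ge1$ for all $k\le1/(3T)=64^i/3$. The objective gap is at least $1/2$ at all of these iterates. \qed

\end{document}
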